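# A Safeguarded Derivative-Free Liu–Storey Method with Optimal Dimension-Free Complexity Exponents for Nonlinear Systems with Hölder Continuous Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su and Li proved that, on a bounded level set, their derivative-free Liu–Storey method either drives the residual to zero along a subsequence or has only limit points with $F^TJF=0$. We add a low-storage safeguard that keeps this conclusion for $C^1$ maps and gives it a rate without a Lipschitz Jacobian. If the Jacobian is bounded and $\nu$-Hölder near the level set, $0<\nu\le1$, the new method reaches $|F^TJF|\le\varepsilon\|F\|$ after $O(\varepsilon^{-1-1/(\nu^2+3\nu+1)})$ evaluations of $F$. A randomized version needs $O(\varepsilon^{-1-2/((1+\nu)(3+2\nu))}\log^2(1/\varepsilon))$ evaluations in expectation. Neither version uses $\nu$. Among bounds independent of the dimension, both exponents are optimal for finding such a point in the level set.

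## 1. Introduction

We are concerned with the system

$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, $n$ is large, and only values of $F$ are available. We write $J$ for the Jacobian and $f=\frac12\|F\|^2$.

Residual methods suit this setting because they store only a few vectors. Well-known examples are DF-SANE of La Cruz, Martínez, and Raydan [2] and its variant by Cheng and Li [3]. Su and Li [1] combined a nonmonotone line search with the Liu–Storey direction of Li and Feng [4] to obtain the DF-MLS method. Their main theorem assumes a bounded level set. It states that either $\liminf\|F(x_k)\|=0$ or every limit point satisfies

$$F(x^*)^TJ(x^*)F(x^*)=0.\tag{2}$$

It gives no rate. We measure the error in (2) by

$$\psi(x)=\frac{|F(x)^TJ(x)F(x)|}{\|F(x)\|},\qquad \psi(x)=0\ \text{ if }F(x)=0.$$

The closest quantitative result is due to Grapiglia and Chorobura [5]. For a Lipschitz Jacobian, they showed that a class of residual methods reaches $\varepsilon$-stationarity along the residual in $O(\varepsilon^{-2}\log(1/\varepsilon))$ evaluations. The stronger condition $\nabla f=0$ can be reached with coordinate or random directions [6, 7], at a cost that grows with $n$. Even with exact gradients, the standard bound for making a $\nu$-Hölder gradient smaller than $\varepsilon$ is $O(\varepsilon^{-(1+\nu)/\nu})$ [8], and this is optimal for general functions when $\nu=1$ [9].

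In this paper, we obtain a rate for (2) below Lipschitz regularity. Put

$$\kappa_D=1+\frac1{\nu^2+3\nu+1},\qquad \kappa_R=1+\frac{2}{(1+\nu)(3+2\nu)}.\tag{3}$$

We give a safeguarded DF-MLS method with the following properties.

- Under the hypotheses of [1], $\psi(x_k)\to0$ along the whole sequence. The cost is bounded in terms of an arbitrary modulus of continuity of $J$. A logarithmic modulus already gives $\psi\le\varepsilon$ in $o(\varepsilon^{-2})$ evaluations (Theorem 1).
- If $J$ is bounded and $\nu$-Hölder near the level set, the cost is $O(\varepsilon^{-\kappa_D})$. With randomization, the expected cost is $O(\varepsilon^{-\kappa_R}\log^2(1/\varepsilon))$ (Theorem 2).
- No method that uses only values of $F$ and returns a point of the level set has a smaller exponent in all dimensions (Theorems 3 and 4).

Thus, for every $\nu>0$, the exponent is smaller than the exponent $2$ previously obtained for $\nu=1$. For instance, $\nu=1/2$ gives $\kappa_D=15/11$ and $\kappa_R=4/3$. The two exponents meet at $6/5$ when $\nu=1$, so randomization lowers the exponent exactly when $\nu<1$. Some change to the method is necessary, because DF-MLS itself can need order $\varepsilon^{-2}$ iterations on a linear problem (Proposition 1).

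Several ingredients come from earlier work. Runge–Kutta steps were used to improve optimization rates in [10]. Our randomized step is the usual control-variate construction for initial value problems; see [11]. Differences of two discretizations underlie Richardson extrapolation, and we use them as search directions. The final search is a classical bracketing search; see [12] for the complexity of such searches in one dimension. The lower bounds use resisting oracles [13], hidden random directions [9, 14], and bump functions as in quadrature theory. The multilevel rule in Theorem 3 resembles the density thresholds of list labeling [15].

Section 2 states the algorithm, Section 3 proves the upper bounds, and Section 4 proves the lower bounds. Norms are Euclidean and arithmetic is exact.

## 2. Algorithm

With $F_k=F(x_k)$, $y_{k-1}=F_k-F_{k-1}$, and $t>1/4$, the DF-MLS method uses $d_0=-F_0$ and

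$$d_k=-F_k+\beta_kd_{k-1},\qquad \beta_k=-\frac{F_k^Ty_{k-1}}{F_{k-1}^Td_{k-1}}-t\frac{\|y_{k-1}\|^2F_k^Td_{k-1}}{(F_{k-1}^Td_{k-1})^2}.\tag{4}$$

Its line search selects $x_{k+1}=x_k\pm\alpha_kd_k$ with $0<\alpha_k\le\alpha_{\max}$.

Our safeguard rests on the fact that $\psi$ is the absolute rate of change of $\|F\|$ along the flow $x'=F(x)$. If a fine discretization of this flow lowers $\|F\|$ and a coarse one does not, their endpoints are close but have different residual norms. The line through them is then steep and can be followed much further.

For a signed step $h$ and $\tau\in[0,1]$, let $w=F(z+hF(z))-F(z)$ and

$$\Phi_{h,\tau}(z)=z+hF\big(z+\tau hF(z)+\tfrac12\tau^2hw\big)+(\tfrac12-\tau)hw.\tag{5}$$

A *path* from $x$ with horizon $H$ and step $h$ consists of the nodes $z_0=x$ and $z_{i+1}=\Phi_{h,\tau_i}(z_i)$, $0\le i<H/|h|$. In **option D**, every $\tau_i$ equals $1/2$. In **option R**, the $\tau_i$ are independent and uniform on $[0,1]$.

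**Algorithm 1** (safeguarded DF-MLS method).

*Step 0.* Choose $x_0$, an option, and an integer $n_{LS}\ge0$. Set $k=1$.

*Step 1.* Set $x=x_{k-1}$. Let $\ell$ be the least positive integer with $2^{-\ell}\|F(x)\|\le2^{-k}\|F(x_0)\|$. Put $\delta=2^{-\ell}$ and $\sigma=\delta\|F(x)\|$. Let $H_\ell$ be the largest power of two not exceeding $1/\ell$, and set $h=H_\ell$.

*Step 2 (Liu–Storey trial).* Stop if $F(x)=0$. Spend at most $n_{LS}$ evaluations on DF-MLS iterations from $x$. If they meet a point $y$ with $\|F(y)\|\le\|F(x)\|-\sigma h$, set $x=y$ and repeat Step 2.

*Step 3 (sweep).* Let $H=h$ in option D and $H=H_\ell$ in option R. Define $m$ by $2^{-m}h=\delta$. For $j=0,\dots,m$ and both signs, compute the endpoint $p_j^\pm$ of a path from $x$ with horizon $H$ and step $\pm2^{-j}h$. Form

$$y_0^\pm=p_0^\pm,\qquad y_j^\pm=p_j^\pm+3^j(p_j^\pm-p_{j-1}^\pm)\quad(j\ge1).$$

As soon as

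$$\|F(y_j^\pm)\|\le\|F(x)\|-2^j\sigma H,\tag{6}$$

set $x=y_j^\pm$ and go to Step 2.

*Step 4.* If $\|F(p_m^\pm)\|<\|F(x)\|-4\sigma H$ for one of the signs, halve $h$ and go to Step 2.

*Step 5 (final search).* Join the nodes $z_i^\pm$ of the last two paths into a polygon $\gamma$ on $[-H,H]$ with $\gamma(\pm i\delta)=z_i^\pm$. Put

$$\Theta(t)=\|F(\gamma(t))\|+5\sigma|t|.$$

Let $t$ minimize $\Theta$ over the multiples of $\delta$, and set $\eta=\delta$. Repeat $2^\ell$ times: halve $\eta$ and replace $t$ by a minimizer of $\Theta$ on $\{t-\eta,t,t+\eta\}$. Set $x_k=\gamma(t)$, increase $k$ by one, and go to Step 1.

We call the computation of $x_k$ *stage* $k$ and write $r_k=\|F(x_k)\|$. If the method stops at a root, all remaining iterates are defined to be that root. The best node and its two neighbors can be recorded while the paths are computed, so the storage is $O(n)$. The analysis uses only the budget and the acceptance test of Step 2; the guarantees come from Steps 3–5.

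**Lemma 1.** *Every stage is finite, $r_k\le r_{k-1}$, and $\ell\le k$. If $h_*$ is the last value of $h$ in a stage, then $h_*\ge\delta$ and the stage uses at most $C2^\ell/h_*\le C4^\ell$ evaluations, where $C$ depends only on $n_{LS}$.*

*Proof.* If $h=\delta$, then $m=0$, and the failure of (6) excludes the test in Step 4. Hence $h\ge\delta$ throughout.

A pass that ends with (6) at level $j$ costs at most $C2^jH/h$ evaluations. So every pass that accepts a point, in Step 2 or Step 3, costs at most $C/(\sigma h_*)$ times the decrease in $\|F\|$. These passes cost at most $Cr_{k-1}/(\sigma h_*)=C2^\ell/h_*$ in total. There are at most $\ell+1$ other passes, each costing at most $CH/\delta\le C2^\ell/\ell$. Step 5 costs $2^{\ell+1}$.

In Step 5 we have $\Theta(\pm H)\ge\Theta(0)+\sigma H$, so the best node is not an endpoint. By induction on the halvings of $\eta$,

$$[t-\eta,t+\eta]\subset[-H,H],\qquad\Theta(t)\le\min\{\Theta(0),\Theta(t-\eta),\Theta(t+\eta)\}.\tag{7}$$

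Thus $r_k\le r_{k-1}$. Since $r_{k-1}\le r_0$, we also have $\ell\le k$. ∎

## 3. Convergence Property

Let $\Omega=\{x:\|F(x)\|\le r_0\}$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. It satisfies $\omega(t)\ge t$ on $[0,1]$ and $\omega(at)\le a\omega(t)$ for $a\ge1$.

**Assumption 1.** There are $L\ge1$ and a modulus $\omega$ such that, for every $x\in\Omega$ and all $u,v$ in the open ball with center $x$ and radius $\|F(x)\|/L$,

$$\|J(u)\|\le L,\qquad\|J(u)-J(v)\|\le L\,\omega(\|u-v\|).$$

The hypotheses of [1] imply this assumption. Indeed, if $\Omega$ is bounded, then $J$ is bounded and uniformly continuous on a closed ball containing the $r_0$-neighborhood of $\Omega$, and it has a concave modulus there. In this section, $C$, $c$, and the constants in $O(\cdot)$ depend only on $L$, $r_0$, and $n_{LS}$ unless stated otherwise.

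For a sweep from $x$, put $r=\|F(x)\|>0$ and use the scaled maps

$$G(u)=F(x+ru)/r,\qquad g=\|G\|.$$

The step (5) commutes with this change of variables, and we keep the same names for the scaled points. On $\mathcal B=\{\|u\|\le1/(2L)\}$ we have $1/2\le g\le3/2$. The maps $DG$ and $\nabla g=DG^TG/g$ are bounded by $L$ on $\mathcal B$ and have modulus of continuity $C\omega$. Moreover,

$$\psi(x+ru)=r\,|\nabla g(u)^TG(u)|.\tag{8}$$

Let $\varphi_t$ be the flow of $u'=G(u)$. Inside $\mathcal B$, all points used by a step of size $h$ lie within $C|h|$ of its starting node. We may therefore fix $\ell_0=\ell_0(L)$ such that, for $\ell\ge\ell_0$, all paths and flow arcs below lie in $\{\|u\|\le1/(4L)\}$, and $H_\ell^{3/5}\le1/(4L)$.

**Lemma 2.** *Suppose that Assumption 1 holds and $\ell\ge\ell_0$. Let $p$ be the scaled endpoint of a path with horizon $H\le H_\ell$ and step $\pm a$. In option D,*

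$$\|p-\varphi_{\pm H}(0)\|\le CHa\,\omega(a).$$

*In option R, with probability at least $1-2e^{-\ell^2/2}$,*

$$\|p-\varphi_{\pm H}(0)\|\le C\ell\,a^{3/2}\omega(a).\tag{9}$$

*Proof.* Write $h=\pm a$ and let $z$ be a node. Taylor's formula gives

$$G(\varphi_tz)=G(z)+tDG(z)G(z)+O(|t|\omega(|t|)),\qquad w=hDG(z)G(z)+O(a\omega(a)).$$

Hence $G(\varphi_{\tau h}z)=G(z)+\tau w+O(a\omega(a))$ for $\tau\in[0,1]$. Integration yields

$$\varphi_{\tau h}z=z+\tau hG(z)+\tfrac12\tau^2hw+O(a^2\omega(a)).$$

Define $\xi(\tau)=z+hG(\varphi_{\tau h}z)+(\frac12-\tau)hw-\varphi_hz$. The last two estimates and the Lipschitz continuity of $G$ show that

$$\Phi_{h,\tau}(z)=\varphi_hz+\xi(\tau)+O(a^3\omega(a)),\qquad\|\xi(\tau)\|\le Ca^2\omega(a).$$

Also $\int_0^1\xi(\tau)\,d\tau=0$.

Let $\xi_i$ be the value of $\xi$ at step $i$, and let $e_i=z_i-\varphi_{ih}(0)$. Since $z\mapsto\varphi_hz-z$ is $Ca$-Lipschitz,

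$$\|e_i\|\le Ca\sum_{l<i}\|e_l\|+\Big\|\sum_{l<i}\xi_l\Big\|+CHa^2\omega(a).$$

The discrete Gronwall inequality gives

$$\max_i\|e_i\|\le C\max_i\Big\|\sum_{l<i}\xi_l\Big\|+CHa^2\omega(a).$$

The triangle inequality now proves the first bound.

In option R, the $\xi_i$ are martingale differences. We use Pinelis' inequality [16, Theorem 3.5]: if a martingale in a Hilbert space starts at zero and has $N$ increments of norm at most $b$, then its maximal norm exceeds $\lambda b\sqrt N$ with probability at most $2e^{-\lambda^2/2}$. Taking $\lambda=\ell$ and $N=H/a\le1/a$ proves (9). ∎

The next lemma is the central estimate. Its condition involves $E\omega(E)$, which is much smaller than the discretization error $E$.

**Lemma 3.** *Suppose that Assumption 1 holds. There is $c_0>0$ with the following property. Let $\ell\ge\ell_0$ and consider a sweep that accepts no point. If a number $E\ge h^3$ satisfies*

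$$E\,\omega(E)\le c_0\delta H,\qquad\|p_j^\pm-p_{j-1}^\pm\|\le2^{-j}E\quad(1\le j\le m)\tag{10}$$

*in the scaled variable, then Step 4 does not halve $h$.*

*Proof.* Take $c_0\le1$ and fix a sign. Then $E\le1$ and $E^2\le\delta H$, so $2^m=h/\delta\le hH/E^2$. As $3/2\le2^{3/5}$,

$$\|y_j-p_j\|\le(3/2)^mE\le(hH)^{3/5}E^{-1/5}\le H^{3/5}.$$

Thus every $y_j$ lies in $\mathcal B$.

For $j\ge1$, put $d=p_j-p_{j-1}$ and $\theta=3^j$. Expand $g(p_j+\theta d)$ and $g(p_j-d)$ about $p_j$ and eliminate $\nabla g(p_j)^Td$. This gives

$$g(y_j)\le(1+\theta)g(p_j)-\theta g(p_{j-1})+C\theta\|d\|\,\omega(\theta\|d\|).$$

Let $D_j=r(1-g(p_j))$ be the decrease of $\|F\|$ at $p_j$. Since (6) fails, $D_0<\sigma H$ and

$$(1+\theta)D_j-\theta D_{j-1}\le2^j\sigma H+Cr\theta\|d\|\,\omega(\theta\|d\|).$$

By (10) and concavity, $\|d\|\omega(\theta\|d\|)\le(3/4)^jE\omega(E)$. Therefore

$$D_j\le\max\{D_{j-1},0\}+(2/3)^j\sigma H+Cr(3/4)^jE\omega(E).$$

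Summing and using $r\delta\le\sigma$, we obtain $D_m\le3\sigma H+Cc_0\sigma H$. This is at most $4\sigma H$ when $c_0$ is small. ∎

**Lemma 4.** *Suppose that Assumption 1 holds. In both options,*

$$\psi(x_k)\le Cr_{k-1}\big(2^{-\ell}+\omega(2^{-2^\ell})\big).\tag{11}$$

*Proof.* If $\ell<\ell_0$, the bound follows from $\psi(x_k)\le Lr_k$. It is trivial at a root. Otherwise, work in the scaled variable of the last sweep.

For every $\tau$ we have $\Phi_{\pm\delta,\tau}(z)=z\pm\delta G(z)+O(\delta^2)$. So both one-sided derivatives of $\gamma$ equal $G(\gamma)+O(\delta)$.

By (7), $\Theta$ attains its minimum over the final interval $[t-\eta,t+\eta]$ at an interior point $t'$. There its right derivative is nonnegative and its left derivative is nonpositive. With $u=\gamma(t')$, these two inequalities give

$$r\,|\nabla g(u)^TG(u)|\le5\sigma+Cr\delta\le Cr_{k-1}\delta.$$

Finally, $\|\gamma(t)-u\|\le C\eta\le C2^{-2^\ell}$, and $\nabla g^TG$ has modulus $C\omega$. Now apply (8). ∎

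Define

$$\Gamma(h)=h\,\omega(h)\,\omega\big(h^2\omega(h)\big).$$

This is an increasing bijection of $[0,1]$ with $\Gamma(h)\ge h^5$. The ratio $\Gamma(h)/h$ is nondecreasing and tends to zero as $h\to0$.

**Theorem 1.** *Suppose that Assumption 1 holds, as it does whenever $\Omega$ is bounded.*

*(i) In both options, $\psi(x_k)\to0$, and every limit point of $\{x_k\}$ satisfies (2).*

*(ii) If $\omega(t)\log_2(1/t)\le A$ on $(0,1)$, then $\psi(x_k)\le C(1+A)2^{-k}$ for every $k$, in both options.*

*(iii) In option D, the total number of evaluations used to compute $x_k$ is at most*

$$\frac{C\,2^k}{\Gamma^{-1}(2^{-k})}=o(4^k).$$

*Proof.* (i) The sequence $\{r_k\}$ is nonincreasing. If its limit is zero, then $\psi(x_k)\le Lr_k\to0$. Otherwise $\ell\to\infty$ as $k\to\infty$, and (11) applies. Since $|F^TJF|=\|F\|\psi$, continuity gives (2).

(ii) This follows from (11), because $\omega(2^{-2^\ell})\le A2^{-\ell}$ and $r_{k-1}2^{-\ell}\le r_02^{-k}$.

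(iii) Let $\ell\ge\ell_0$. Since $H=h$, Lemma 2 gives the second part of (10) with $E=Ch^2\omega(h)\ge h^3$. For this $E$ we have $E\omega(E)\le CH\Gamma(h)$. By Lemma 3 and the monotonicity of $\Gamma(h)/h$, the step is never halved once $h\le c\,\Gamma^{-1}(\delta)$. Its initial value satisfies $H_\ell\ge c\delta^{1/5}\ge c\,\Gamma^{-1}(\delta)$. Hence $h_*\ge c\,\Gamma^{-1}(\delta)$.

By Lemma 1, the stage costs at most $C2^\ell/\Gamma^{-1}(2^{-\ell})$. For $\ell<\ell_0$, the same bound follows from the estimate $C4^\ell$. This bound at least doubles when $\ell$ increases by one, and $\ell\le k$, so summing over the stages proves the claim. It is $o(4^k)$ because $\delta/\Gamma^{-1}(\delta)\to0$. ∎

**Theorem 2.** *Suppose that Assumption 1 holds with $\omega(t)=t^\nu$, $0<\nu\le1$. For $0<\varepsilon\le1/2$, Algorithm 1 produces $x_k\in\Omega$ with $\psi(x_k)\le\varepsilon$ after*

- *at most $C\varepsilon^{-\kappa_D}$ evaluations in option D;*
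- *at most $C\varepsilon^{-\kappa_R}\log^2(1/\varepsilon)$ expected evaluations in option R.*

*Here $C$ depends only on $\nu$, $L$, $r_0$, and $n_{LS}$.*

*Proof.* Theorem 1(ii) applies with $A=1/\nu$, so an index $k$ with $2^k\le C/\varepsilon$ suffices. Since $\Gamma(h)=h^{\nu^2+3\nu+1}$, Theorem 1(iii) proves the first bound.

For option R, condition on the start of a stage with $\ell\ge\ell_0$. The stage computes at most $C4^\ell$ paths. Outside an event of probability $C4^\ell e^{-\ell^2/2}$, all of them satisfy (9). Then the second part of (10) holds with $E=C\ell h^{3/2+\nu}\ge h^3$. Since $H\ge1/(2\ell)$, the first part holds whenever

$$h^{(1+\nu)(3/2+\nu)}\le c\,\delta\,\ell^{-2-\nu}.$$

Lemma 3 therefore gives $h_*\ge c\,\ell^{-2}\delta^{\kappa_R-1}$. By Lemma 1, the expected cost of the stage is at most

$$C\ell^22^{\kappa_R\ell}+C16^\ell e^{-\ell^2/2}\le Ck^22^{\kappa_Rk}.$$

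Stages with $\ell<\ell_0$ have bounded cost. Summation completes the proof. ∎

**Corollary 1.** *Suppose that the hypotheses of Theorem 1(ii) hold and $|F^TJF|\ge\mu\|F\|^2$ on $\Omega$ for some $\mu>0$. Then both options reach $\|F(x_k)\|\le\varepsilon$ in $O(\log(1/\varepsilon))$ evaluations, with a constant that also depends on $A$ and $\mu$.*

*Proof.* We have $r_k\le\psi(x_k)/\mu\le C(1+A)2^{-k}/\mu$. Thus $\ell$ stays bounded, and so does the cost of each stage by Lemma 1. ∎

## 4. Lower Bounds

Call $x$ an *$\varepsilon$-point* if $\min\{\|F(x)\|,\psi(x)\}\le\varepsilon$. This is weaker than what Theorem 2 delivers. We first consider the original method.

**Proposition 1.** *Fix $t>1/4$ and $\alpha_{\max}$. For every small $\varepsilon$, there is a strongly monotone linear map on $\mathbb R^2$, with $\|J\|\le1$ and $\|F_0\|=1$, on which DF-MLS needs at least $c\varepsilon^{-2}$ iterations to find an $\varepsilon$-point. Here $c>0$ depends only on $t$ and $\alpha_{\max}$.*

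*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $a>0$ be small in terms of $t$, and put

$$b=\min\{1/2,a/\alpha_{\max}\},\qquad\mu=2\varepsilon/b\le a,\qquad F(x)=b(\mu+\mathrm i)x.$$

Write $d_k=-w_kF_k$ and $a_k=\pm b\alpha_k$, so that $|a_k|\le a$. Then

$$F_{k+1}=(1+u_k)F_k,\qquad u_k=-a_k(\mu+\mathrm i)w_k,\qquad w_{k+1}=1+\frac{\beta_{k+1}w_k}{1+u_k}.$$

If $|w_k-1|\le1/4$, formula (4) gives $|\beta_{k+1}|\le C|a_k|$, with $C$ depending only on $t$. Starting from $w_0=1$, induction gives $|w_k-1|\le Ca$. Since $\beta_{k+1}$ is real, it follows that $|\operatorname{Im}w_{k+1}|\le Ca|a_k|$. With $a_{-1}=0$, we obtain

$$\ln|1+u_k|=\operatorname{Re}\big(u_k-\tfrac12u_k^2\big)+O(|a_k|^3)\ge(\tfrac12-Ca)a_k^2-Ca|a_ka_{k-1}|-2\mu|a_k|.$$

For small $a$, summation yields

$$\ln\|F_K\|\ge\sum_{k<K}\big(\tfrac14a_k^2-2\mu|a_k|\big)\ge-4\mu^2K.$$

Here $\psi=2\varepsilon\|F\|$, so an $\varepsilon$-point requires $\|F_K\|\le1/2$. Thus $K\ge(\ln2)/(4\mu^2)$. ∎

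We now allow arbitrary algorithms. They query values of $F$ adaptively and then return a point, and they may have unlimited storage. Randomized algorithms are assumed to be measurable.

Fix $\nu\in(0,1]$ and put $q=1+\nu$. Let $\mathcal F_\nu$ consist of the smooth maps on $\mathbb R^n$ such that $\|F(0)\|=1$, the set $\{\|F\|<2\}$ is bounded, and

$$\|J(u)\|\le1,\qquad\|J(u)-J(v)\|\le\|u-v\|^\nu\quad\text{for all }u,v.$$

These maps satisfy Assumption 1 with $x_0=0$, $L=1$, and $\omega(t)=t^\nu$.

Call a map *tame* if its values, its derivative, and the $\nu$-Hölder constant of its derivative are bounded by a constant depending only on $\nu$. A bounded map $U$ is tame if

$$\|DU\|\le Ca^\nu,\qquad\|D^2U\|\le Ca^{\nu-1}\quad\text{for some }a\in(0,1],\tag{12}$$

because $\min\{a^\nu,a^{\nu-1}d\}\le d^\nu$ for all $d\ge0$. Sums and products of two tame maps are tame, and so is $V/\|V\|$ when $V$ is tame and $\|V\|\ge1$.

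It suffices to construct tame examples with the other properties of $\mathcal F_\nu$. A fixed dilation of $x$ then puts them in $\mathcal F_\nu$ and changes $\psi$ by a constant factor. We write $x=(s,y)\in\mathbb R\times\mathbb R^{n-1}$ and use the identity

$$F=P\frac V{\|V\|},\quad P>0\quad\Longrightarrow\quad\psi=\frac{P\,|\nabla P^TV|}{\|V\|}.\tag{13}$$

Fix a smooth nondecreasing function $B$ with $B=0$ on $(-\infty,0]$ and $B=1$ on $[1,\infty)$. The other symbols are local to each proof.

**Theorem 3.** *Let $\kappa<\kappa_D$. For all sufficiently small $\varepsilon$ and all $n\ge n_0(\varepsilon,\kappa,\nu)$, every deterministic algorithm using at most $\varepsilon^{-\kappa}$ evaluations fails to return an $\varepsilon$-point for some $F\in\mathcal F_\nu$.*

*Proof.* Fix an integer $m\ge1$ and let $K$ be a large integer. Define

$$h=K^{-m/(q(q+1))},\qquad A_i=K^ih^{q+1},\qquad\lambda=A_0^\nu/K,\qquad M=\lfloor K/(2C_1m)\rfloor,$$

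where $C_1\ge1$ is the constant in (16) below. We answer $T=\lfloor M^m/2\rfloor$ queries in dimension $n\ge3T+1$. The origin counts as the first query and the output as the last.

*Assigning sites.* For each *site* $a\in\mathbb Z$, let $\beta_a(s)=B(s/h-a+1)-B(s/h-a)$. These functions are nonnegative, sum to one, and have integral $h$. A query $(s,y)$ *touches* $a$ if $\beta_a(s)\ne0$, so it touches at most two sites. A *cell of level $i$* is a set $\{jK^i,\dots,(j+1)K^i-1\}$ with $j\in\mathbb Z$.

Before answering a query, we treat its touched sites in turn. If such a site $a$ is unassigned, take the least $i\ge0$ for which the level-$(i+1)$ cell containing $a$ holds fewer than $M$ patches of level $i$. Create a *patch* $I$ of level $i$ on the level-$i$ cell containing $a$, and permanently assign to $I$ all unassigned sites of that cell. Give $I$ a unit vector $w_I$ orthogonal to all earlier patch vectors and to the $y$-parts of all queries so far, including the current one.

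Each cell of level $i+1$ holds at most $M$ patches of level $i$. A patch of level $i\ge1$ is created only when its cell already holds $M$ patches of level $i-1$, and these lie on disjoint cells. By induction, its cell already holds at least $M^i$ patches in all. We create at most $2T\le M^m$ patches, so all levels are below $m$.

*The map.* For a patch $I$ of level $i$, let $c_I$ be $h$ times the first site of its cell, and put

$$\alpha_I(s)=h^q\int_{-\infty}^s\ \sum_{a\text{ assigned to }I}\beta_a\ \in[0,A_i],\qquad\chi_I(s)=\chi\Big(\frac{s-c_I}{K^{i+1}h}\Big).$$

Here $\chi$ is smooth, equals one on $[-1,1]$, and vanishes outside $(-2,2)$. Thus $\chi_I=1$ on the support of $\alpha_I'$. Let $\phi$ be smooth, compactly supported, and equal to the identity on $[-1,1]$. Define

$$p_I(s,y)=\lambda\chi_I(s)\Big[A_i\,\phi\Big(\frac{w_I^Ty-\alpha_I(s)}{A_i}\Big)+\alpha_I(s)\Big],\tag{14}$$

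$$P=1+\sum_Ip_I,\qquad V=\Big(1,\sum_I\alpha_I'(s)w_I\Big),\qquad F=P\frac V{\|V\|}.\tag{15}$$

We answer each query using the patches created so far. A later patch $I$ does not change this answer. Indeed, $w_I^Ty=0$ gives $p_I=0$, and $\alpha_I'(s)=0$ because the touched sites were already assigned. So the final map agrees with all answers, and $\|F(0)\|=1$.

*The value of $\psi$.* The support of $\chi_I$ contains a given $s$ for at most $5M$ patches of each level, and hence for at most $5mM\le3K$ patches. The quantity $w_I^Ty-\alpha_I(s)$ is constant along $V$. The bracket in (14) is $O(A_i)$, and $|\chi_I'|\le C/(K^{i+1}h)$. Therefore

$$\nabla p_I^TV=\lambda\alpha_I'(s)+O(\lambda h^q/K).$$

At a query all touched sites are assigned, so $\sum_I\alpha_I'(s)=h^q$. It follows that

$$|\nabla P^TV-\lambda h^q|\le C_1\frac{mM}K\lambda h^q\le\tfrac12\lambda h^q,\tag{16}$$

where $C_1$ depends only on $\chi$ and $\phi$.

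*Regularity.* We have $0\le\alpha_I'\le h^q$ and $|\alpha_I''|\le Ch^\nu$. Differentiating (14) and using $A_0\le h\le1$ gives

$$|p_I|\le C\lambda A_i,\qquad\|\nabla p_I\|\le C\lambda,\qquad\|\nabla^2p_I\|\le C\lambda/A_0.$$

Sum over at most $3K$ patches and use $A_0^q=K^{-m}$. This yields

$$|P-1|\le C/K,\qquad\|\nabla P\|\le CA_0^\nu,\qquad\|\nabla^2P\|\le CA_0^{\nu-1}.$$

So $P$ is tame by (12), and $P\ge1/2$ for large $K$. The field $V$ satisfies (12) with $a=h$, and $1\le\|V\|\le2$. Thus $F$ is tame.

Finally, multiply $F$ by $1+5B(\|x\|/\varrho-1)$, where $\varrho\ge1$ exceeds the norms of all queries. This keeps $F$ tame, leaves it unchanged near the queries, and makes $\{\|F\|<2\}$ bounded.

*Counting.* By (13) and (16), every query has $\|F\|\ge1/2$ and

$$\psi\ge c\lambda h^q=c\,h^{q^2+q-1}/K=cK^{-1-m/\kappa_D}.$$

Choose $m$ so that $\kappa(1+m/\kappa_D)<m$, and let $K$ be the largest integer for which this lower bound exceeds $\varepsilon$. Since $T\ge c_mK^m$ with $c_m>0$, we have $T\ge\varepsilon^{-\kappa}+2$ for small $\varepsilon$. ∎

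**Theorem 4.** *There is $c>0$, depending only on $\nu$, such that the following holds for all sufficiently small $\varepsilon$ and all $n\ge n_0(\varepsilon,\nu)$. For every randomized algorithm using at most $c\,(\varepsilon\log(1/\varepsilon))^{-\kappa_R}$ evaluations, there is $F\in\mathcal F_\nu$ on which it returns an $\varepsilon$-point with $\|F\|<2$ with probability at most $5/14$.*

*Proof.* For a large integer $K$, put

$$a=K^{-q-1/2},\quad M=\lceil a^{-q}\rceil,\quad N=MK,\quad\Lambda=\lceil\ln(1/a)\rceil,\quad S=M(2\Lambda+1).$$

Let $n\ge N^2+1$. Split $y$ into blocks $y_b=(y_{b1},\dots,y_{bK})$, $1\le b\le M$, where each $y_{bj}$ has dimension at least $N$. In these $N$ subspaces, choose independent uniform unit vectors $v_{bj}$.

*The map.* With $s_b=(b-1)(2\Lambda+1)$, define

$$\rho_b(s)=a^{\,B((s-s_b)/\Lambda)-B((s-s_b-\Lambda-1)/\Lambda)},$$

$$W_b(s)=K^{-1/2}\Big(B\big(K(s-s_b-\Lambda)-j+1\big)v_{bj}\Big)_{j=1}^K.$$

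On $[s_b,s_{b+1}]$, the scale $\rho_b$ falls from $1$ to $a$, stays there for unit time, and returns to $1$. The first three derivatives of $\ln\rho_b$ are bounded. The vector $W_b$ has norm at most one and moves only while $\rho_b=a$. We call the interval $s_b+\Lambda+[(j-1)/K,j/K)$ the *slab* $(b,j)$.

Choose smooth functions $\chi,\phi,R$ on $[0,\infty)$ as follows.

- $\chi=1$ on $[0,9]$ and $\chi=0$ on $[16,\infty)$.
- $\phi$ is nondecreasing, equals the identity on $[0,1]$, and is constant on $[2,\infty)$.
- $R$ is nondecreasing, equals the identity on $[0,8]$, and is constant on $[10,\infty)$.

For a large constant $C_2$, set

$$\zeta_b=\frac{y_b}{\rho_b}-W_b,\qquad V_b=\frac{\rho_b'}{\rho_b}\chi(\|y_b\|^2)y_b+aW_b',\qquad V=(1,V_1,\dots,V_M),$$

$$Q=\frac{32}M\sum_b\phi(\|\zeta_b\|^2),\qquad P=R\Big(\big(\tfrac sS-2\big)^2+\frac{\|y\|^2}{(C_2S)^2}\Big)+Q,\qquad F=\frac{PV}{4\|V\|}.$$

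Then $\|F(0)\|=1$, and $\{\|F\|<2\}=\{P<8\}$ is bounded.

*Regularity.* At each $s$, at most one block is active, meaning that $s\in(s_b,s_{b+1})$. The first terms of the $V_b$ together form a bounded field with bounded first and second derivatives. The second terms together satisfy (12) with $1/K$ in place of $a$. So $V$ is tame.

On the support of $\phi'(\|\zeta_b\|^2)$ we have $\|y_b\|\le3\rho_b$. There the first and second derivatives of $\zeta_b$ are $O(1/a)$, because $\|W_b'\|\le CK^{1/2}$ and $\|W_b''\|\le CK^{3/2}$. Hence the active term of $Q$ has gradient $O(1/(Ma))$ and Hessian $O(1/(Ma^2))$. The inactive terms act on orthogonal blocks, so together they have gradient $O(M^{-1/2})$ and Hessian $O(1/M)$. Since $1/M\le a^q$ and $q/2\ge\nu$, the bounded function $Q$ satisfies (12). The first term of $P$ has bounded derivatives of orders up to two. Thus $F$ is tame.

*Location of the $\varepsilon$-points.* On the support of $\phi'(\|\zeta_b\|^2)$, the cutoff $\chi$ equals one, and $\zeta_b$ is constant along $V$. Hence $\nabla Q^TV=0$ everywhere. If $P<8$ and $C_2$ is large, this gives

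$$\Big|\nabla P^TV-\frac2S\Big(\frac sS-2\Big)\Big|\le\frac1S.$$

If also $s\le S$, then $\|F\|\ge1/4$ and, by (13), $\psi\ge c_1/S$.

Let $K$ be the largest integer with $c_1/S>\varepsilon$. Every $\varepsilon$-point with $P<8$ then has $s>S$. Moreover, $M\ge c/(\varepsilon\log(1/\varepsilon))$ and $N\ge cM^{\kappa_R}$.

*Information.* Count the output as a query, and suppose that there are $T\le N/8$ queries. Fix $(b,j)$, and condition on the algorithm's random seed and on all hidden vectors other than $v_{bj}$. Until a query enters slab $(b,j)$, the answers depend on $v_{bj}$ only through the products $y_{bj}^Tv_{bj}$.

Apply Gram–Schmidt to the vectors $y_{bj}$ queried before that time, and complete the list by a fixed rule to orthonormal vectors $u_1,\dots,u_T$. Each $u_l$ is determined by the products $u_i^Tv_{bj}$ with $i<l$. By induction and rotational invariance, given these products, the remaining component of $v_{bj}$ is uniform on a sphere of radius at most one in a space of dimension at least $N-l+1$. Consequently,

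$$\mathbb E\sum_{l\le T}(u_l^Tv_{bj})^2\le\frac T{N-T+1}\le\frac17.$$

Let $Z_{bj}=1$ if slab $(b,j)$ is visited, and let $Z_{bj}=\sum_l(u_l^Tv_{bj})^2$ otherwise. At most $T$ slabs are visited, so the average $Z$ of these $N$ numbers satisfies $\mathbb EZ\le\frac18+\frac17$.

If the output has $s>S$, then $\zeta_b=y_b-K^{-1/2}(v_{bj})_j$. For each unvisited slab, $y_{bj}$ lies in the span of the corresponding $u_l$. Therefore

$$\|\zeta_b\|^2\ge1-\frac1K\sum_jZ_{bj},\qquad P\ge Q\ge32(1-Z).$$

Success thus requires $Z>3/4$. By Markov's inequality, this has probability at most $\frac43(\frac18+\frac17)=\frac5{14}$. Averaging gives a fixed choice of the vectors $v_{bj}$ with the same bound. ∎

An algorithm that always succeeds does so within twice its expected cost with probability at least $1/2$. Theorem 4 therefore also bounds the expected cost from below, and it matches option R up to logarithmic factors.

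## 5. Conclusion

We have given the convergence theorem of Su and Li a quantitative form, valid for a safeguarded method under their hypotheses. For a bounded $\nu$-Hölder Jacobian, the optimal dimension-free exponents for finding an approximate solution of (2) in the level set are $\kappa_D$ for deterministic methods and $\kappa_R$ for randomized methods. Algorithm 1 attains them with $O(n)$ storage and without knowing $\nu$ or $L$.

As in [1], condition (2) yields a root only under a further hypothesis, such as that of Corollary 1. The lower bounds need a dimension that grows as $\varepsilon$ decreases, and they leave a gap of $\varepsilon^{-o(1)}$ in the deterministic case and of logarithmic factors in the randomized case. The results are theoretical, and we have not tested the method numerically.
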